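# Many Average Partial Effects: A Short Proof of Simultaneous Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chiang (2018) on many average partial effects of lasso Logit under cluster sampling. The theorem consists of a uniform Bahadur representation and the validity of a multiplier cluster bootstrap. Bernstein's inequality, applied to polynomially many fixed averages, defines a single event. On that event, one convexity lemma handles every lasso and every refit, and a Taylor expansion gives the representation. The proof uses no entropy bounds, sparse eigenvalue assumptions or self-normalized moderate deviations, and it yields a smaller remainder. The printed statement needs three corrections, each forced by an example.

## 1. Introduction

The results of a binary response model are usually reported as average partial effects (APEs). When the covariates are selected by lasso, a plug-in APE inherits the selection bias. Chiang (2018) removes this bias by refitting the Logit model on the variables chosen by three lassos. His Theorem 5.1 states that the resulting estimators are asymptotically linear, uniformly over all covariates, and that a cluster bootstrap gives simultaneous confidence intervals.

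This paper proves that theorem, including all the lasso theory it needs, from one observation. Let $B$ be the size of the largest covariate, $d$ the effective sparsity, and $r$ the error of a sample average. The assumptions already imply $B^2dr\to0$. Every empirical quadratic form in the problem can therefore be compared with its expectation through
$$|u'Au|\le \|u\|_1^2\max_{j,k}|A_{jk}|,$$
and no supremum over a class of functions has to be controlled.

## 2. Background and Literature Review

### 2.1. Contributions

The main contribution is the proof. It also removes Chiang's Assumption 5.4 and his conditions 5.3(3) and 5.3(9). In the notation below, it improves the remainder from order $MsL/G^{1/2-1/q}$ to $sL/G^{1/2}$.

The theorem cannot hold exactly as printed. A sign in the influence function must be reversed, the variances must be assumed nondegenerate, and exact coverage requires centered cluster scores (Remark 4.3). Without centering, we show that the bootstrap is conservative. With these corrections, our result contains the theorem under Chiang's own assumptions and penalty choices.

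One of those assumptions, read literally, forces the dimension to be bounded. We work under a weaker version that allows exponentially many covariates (Remark 4.1). In that larger model we add two safeguards to the penalty loadings (Remark 5.1). For the bootstrap we also impose a growth condition, weaker than those used in the original proof (Remark 4.2).

### 2.2. Relations to the Literature

The only earlier proof we know is Chiang's. It adapts the Z-estimation theory of Belloni, Chernozhukov and Kato (2015) and Belloni, Chernozhukov, Chetverikov and Wei (2018) to clusters, with penalties modeled on Belloni, Chen, Chernozhukov and Hansen (2012). Chetverikov and Sørensen (2025) study related M-estimators with a different penalty rule.

Most of our individual devices are known. Bounding a remainder by Hölder's inequality is standard for debiased estimators; see Zhang and Zhang (2014), van de Geer, Bühlmann, Ritov and Dezeure (2014), and Belloni, Chernozhukov, Chetverikov, Hansen and Kato (2018). Kuchibhotla (2018) develops deterministic expansions of M-estimators. We use the first-order conditions of the final refit as Belloni, Chernozhukov and Wei (2016) and Chiang do.

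Our lasso lemma combines the basic inequality (Bickel, Ritov and Tsybakov, 2009), localization by convexity (van de Geer, 2008), and a count of active coordinates through the optimality conditions (Belloni and Chernozhukov, 2013). Comparisons of Gram matrices with an $\ell_1$ error term appear in van de Geer and Bühlmann (2009) and Loh and Wainwright (2012). The comparison of Logit Hessians follows Bach (2010). What we add is that entrywise bounds suffice for the whole theorem, including estimated weights and iterated loadings, and that one gradient bound controls both the selected support and every refit.

As in the original proof, the Gaussian approximation of maxima is quoted. We use the version of Chernozhukov, Chetverikov, Kato and Koike (2022).

### 2.3. Notations

There are $G$ independent clusters, not necessarily identically distributed. Their sizes $1\le n_g\le\bar n$ are nonrandom, $\bar n$ is fixed, and $n=\sum_g n_g$. For an array $a=(a_{ig})$, put
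$$\mathbb E_Ga=\frac1G\sum_{g,i}a_{ig},\qquad \bar{\mathrm E}a=\mathrm E\,\mathbb E_Ga,\qquad \|a\|_G^2=\mathbb E_Ga^2,$$
$$\|a\|_{\rm cl}^2=\frac1G\sum_g\Big(\sum_ia_{ig}\Big)^2\le\bar n\|a\|_G^2,\qquad v(a)^2=\mathrm E\|a\|_{\rm cl}^2 .$$
We usually omit the indices $i,g$. The number of covariates is $p\ge2$, $L=\log(p\vee G)$, and $e_k$ is the $k$th basis vector. The logistic and standard normal distribution functions are $\Lambda$ and $\Phi$.

The constants $c,C$ and the symbols $\lesssim$, $O$, $o$ are deterministic. They are uniform over coordinates and over the laws satisfying the assumptions. Throughout, $G$ is large.

### 2.4. Outline

Section 3 recalls the procedure and Section 4 states the theorem. Section 5 treats penalties and nuisance rates, and Section 6 concludes. The appendix contains the proofs.

## 3. An Overview

We observe $Y_{ig}\in[0,1]$ and $X_{ig}\in\mathbb R^p$ with
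$$\mathrm E[Y_{ig}\mid X_{1g},\dots,X_{n_gg}]=\Lambda(X_{ig}'\beta^0).$$
Write $w=\Lambda'(X'\beta^0)$ and $\nu=Y-\Lambda(X'\beta^0)$. The targets are $\alpha_k=\bar{\mathrm E}[\beta^0_kw]$, the APEs multiplied by $n/G$.

### 3.1. Estimation and Inference Procedures

A *lasso* for a loss $Q$ is any minimizer of $Q(b)+\sum_j\lambda_j|b_j|$, with the penalties of Section 5. A *refit on $T$* minimizes $Q$ over vectors supported in $T$. The next two algorithms are Chiang's.

**Algorithm 3.1 (Post-double-selection estimator).**

1. Let $\hat\beta$ be a lasso for the Logit loss $\mathbb E_G[\log(1+e^{X'b})-YX'b]$. Let $\tilde\beta$ and $\tilde\beta^k$ be the refits on $\operatorname{supp}\hat\beta$ and $\{k\}\cup\operatorname{supp}\hat\beta$. Set
$$\hat w=\Lambda'(X'\tilde\beta),\qquad \hat\nu=Y-\Lambda(X'\tilde\beta),\qquad \hat S^k=\tilde\beta^k_k\{1-2\Lambda(X'\tilde\beta)\}.$$
2. Consider the loss $\frac12\mathbb E_G[\hat w(\hat D-X'b)^2]$. Let $\hat\gamma^k$ be a lasso for $\hat D=X_k$, subject to $b_k=0$, and let $\hat\zeta^k$ be a lasso for $\hat D=\hat S^k$. Let $\tilde\gamma^k,\tilde\zeta^k$ be the refits on their supports.
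3. Let $\check\beta^k$ be the Logit refit on $\tilde T_k=\{k\}\cup\operatorname{supp}\hat\beta\cup\operatorname{supp}\hat\gamma^k\cup\operatorname{supp}\hat\zeta^k$. Report $\tilde\alpha_k=\mathbb E_G[\check\beta^k_k\Lambda'(X'\check\beta^k)]$.

**Algorithm 3.2 (Multiplier cluster bootstrap).**

1. Set $\tilde\omega_k=\mathbb E_G\hat w/\mathbb E_G[\hat w(X_k-X'\tilde\gamma^k)^2]$ and $\tilde\mu^k=\tilde\zeta^k+\tilde\omega_k(e_k-\tilde\gamma^k)$.
2. Set $\hat\phi_{gk}=\sum_i\{X_{ig}'\tilde\mu^k\hat\nu_{ig}-(\tilde\beta^k_k\hat w_{ig}-\tilde\alpha_kG/n)\}$. Let $\tilde\sigma_k^2$ be $G^{-1}\sum_g\hat\phi_{gk}^2$, computed with $\tilde\beta_k$ in place of $\tilde\beta_k^k$.
3. Draw independent standard normal $\xi_g$, independently of the data. Let $c_W(a)$ be the conditional $a$-quantile of $W=\max_k|G^{-1/2}\sum_g\xi_g\hat\phi_{gk}|/\tilde\sigma_k$.

## 4. Main Theoretical Results

Let $S^k=\beta^0_k\{1-2\Lambda(X'\beta^0)\}$, so that $wS^k=\beta_k^0\Lambda''(X'\beta^0)$. Let $\gamma^k$ and $\zeta^k$ minimize $\bar{\mathrm E}[w(D-X'b)^2]$ for $D=X_k$ (with $b_k=0$) and $D=S^k$, respectively. Call the residuals $Z^k$ and $\varepsilon^k$. Define
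$$\omega_k=\frac{\bar{\mathrm E}w}{\bar{\mathrm E}[w(Z^k)^2]},\qquad \mu^k=\zeta^k+\omega_k(e_k-\gamma^k),\qquad m^k=X'\mu^k=S^k-\varepsilon^k+\omega_kZ^k .$$
The normal equations give
$$\bar{\mathrm E}[we_k+w(S^k-m^k)X]=0,\tag{4.1}$$
which is Chiang's definition of $\mu^k$. The cluster scores are
$$\phi_{gk}=\sum_i\{m^k_{ig}\nu_{ig}+(\beta^0_kw_{ig}-\alpha_kG/n)\},\qquad \sigma_k^2=\frac1G\sum_g\mathrm E\phi_{gk}^2 .$$
Let $\bar\phi_{gk}$ be the same sum with a minus sign before the parenthesis. Since $\nu$ is conditionally centered,
$$\mathrm E[\bar\phi_{gj}\bar\phi_{gk}]=\mathrm E[\phi_{gj}\phi_{gk}].\tag{4.2}$$

Fix $c_1,C_1>0$, $q>4$ and a sequence $\check\delta_G\to0$. The numbers $s,M\ge1$ may depend on $G$.

**Assumption 4.1 (Parameters).** For all $k$, $\|\beta^0\|_2+\|\gamma^k\|_2+\|\zeta^k\|_2\le C_1$.

**Assumption 4.2 (Sparsity).** The vector $\beta^0$ has at most $s$ nonzero entries. Each $\gamma^k$ and $\zeta^k$ is within $\ell_1$ distance $C_1s(L/G)^{1/2}$ of a vector with at most $s$ nonzero entries.

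**Assumption 4.3 (Covariates).** Let $H_g=1\vee\max_{i,k}(|X_{ig,k}|\vee|Z^k_{ig}|\vee|\varepsilon^k_{ig}|)$. For all unit vectors $u$ and all $j\ne k$:

1. $\bar{\mathrm E}[w(X'u)^2]\wedge v(\nu X'u)^2\wedge v(wZ^kX_j)^2\ge c_1$;
2. $\bar{\mathrm E}[(X'u)^4+(Z^k)^4+(\varepsilon^k)^4]\le C_1$;
3. $G^{-1}\sum_g\mathrm EH_g^{2q}\le M^{2q}$ and $M^2sL\le\check\delta_GG^{1/2-1/q}$.

**Remark 4.1.** Up to constants, these conditions follow from Chiang's Assumptions 5.1–5.3. His fourth-moment condition concerns $U_g'u$, where $U_{gk}=\bar n\max_i|X_{ig,k}|$. Together with (1) and Hölder's inequality, it gives $G^{-1}\sum_g\mathrm EU_{gk}\gtrsim1$. Taking $u=p^{-1/2}(1,\dots,1)'$ then gives $p\lesssim1$. Condition (2) has no such consequence.

**Theorem 4.1 (Main result).** *Let Assumptions 4.1–4.3 hold.*

*(1) With probability at least $1-C/\log G$,*
$$\max_k\Big|\sqrt G(\tilde\alpha_k-\alpha_k)-\frac1{\sqrt G}\sum_g\phi_{gk}\Big|\lesssim\frac{sL}{\sqrt G}=o(1).$$
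*In particular, the same bound holds after division by $\sigma_k$ if $\min_k\sigma_k\gtrsim1$.*

*(2) Suppose also that $\min_kG^{-1}\sum_g\operatorname{Var}\phi_{gk}\ge c_1$ and that, with $B=M(G\log G)^{1/(2q)}$,*
$$s^2L^3+(s+B^2)L^5=o(G).\tag{4.3}$$
*Let $\mathcal T=\max_k\sqrt G|\tilde\alpha_k-\alpha_k|/\sigma_k$. Then $\mathrm P(\mathcal T\le c_W(a))\ge a-o(1)$ uniformly in $a\in(0,1)$. If in addition*
$$\max_k\frac1G\sum_g(\mathrm E\phi_{gk})^2=o(L^{-2}),\tag{4.4}$$
*then*
$$\sup_{a\in(0,1)}\big|\mathrm P(\mathcal T\le c_W(a))-a\big|=o(1).$$
*Both conclusions persist with $\tilde\sigma_k$ in $\mathcal T$, and with the maxima in $\mathcal T$ and $W$ restricted to a nonrandom set of coordinates.*

The proof is in Appendix B. It also covers the score-based estimator $\hat\alpha_k$ of Chiang's Appendix C, with the corrected sign.

**Remark 4.2.** Assumption 4.3(3) implies (4.3) whenever $L\le G^{1/(2q)}$. In particular, (4.3) is automatic under Chiang's printed assumptions. For larger $p$, it follows from two rates on which his proof relies. One is $\check\delta_G^2L=o(1)$, a hypothesis of his nuisance theorems. The other is $M^4L^7=o(G^{1-2/q})$, used in Step 3 of his proof and assumed, in slightly stronger form, in an earlier version of his theorem. To check the implication, note that $sL^5=(s^2L^3\cdot L^7)^{1/2}$.

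**Remark 4.3 (The three corrections).** Take $p=2$, $n_g=1$, binary $Y$, $\beta^0=(\beta,0)'$ and $X_g=(c_g\epsilon_{g1},\epsilon_{g2})'$. Here the $\epsilon_{gj}$ are independent random signs and $c_g\in\{1/2,1\}$ is nonrandom. All of Chiang's assumptions hold. By (4.1), $\mu^1$ is a positive multiple of
$$\frac1G\sum_g\Lambda'(\beta c_g)\{1-\beta c_g\tanh(\beta c_g/2)\}\,e_1 .$$

- *Sign.* The printed influence function is $-\bar\phi_{gk}/\sigma_k$. At $\beta=0$ this equals $-\phi_{gk}/\sigma_k$, which contradicts part (1). By (4.2), the sign does not affect the bootstrap.
- *Variance.* If $c_g\equiv1$ and $\beta\tanh(\beta/2)=1$, then $\sigma_1=0$.
- *Centering.* If $\beta=1$ and $c_g$ alternates, the matrices in Step 3 of Appendix B satisfy $\Gamma=I$ and $\Gamma_0\to\operatorname{diag}(\rho,1)$ with $0<\rho<1$. Step 4 then shows that the limiting coverage exceeds $a$.

Condition (4.4) holds whenever the $X_{ig}$ share a marginal law, whatever the cluster sizes.

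## 5. Nuisance Parameters

Each lasso is run in rounds $0,\dots,\bar m$, with $\bar m\ge1$ fixed, and the last round is kept. The penalties are
$$\lambda_j=1.1\,G^{-1/2}\,\Phi^{-1}\Big(1-\frac1{20N\log G}\Big)\,l_j .$$
Below, $\tilde b$ is the refit on the support selected in the preceding round.

**Algorithm 5.1 (Penalty choice: Logit).** Take $N=p$. In round 0, use $l_j=\frac12(\mathbb E_G[n_gX_j^2])^{1/2}$. Afterwards, use $l_j=\|\{Y-\Lambda(X'\tilde b)\}X_j\|_{\rm cl}$.

**Algorithm 5.2 (Penalty choice: weighted lassos).** Take $N=p(p-1)$ for $\gamma^k$ and $N=p^2$ for $\zeta^k$. In round 0, use
$$l_j=2\max_{i,g}|\hat w_{ig}^{1/2}X_{ig,j}|\cdot\bar n^{1/2}\|\hat w^{1/2}\hat D\|_G .$$
Afterwards, use $l_j=2\|\hat w(\hat D-X'\tilde b)X_j\|_{\rm cl}$. For $\zeta^k$, replace each $l_j$ by $l_j\vee\kappa$, where $\kappa>0$ is any constant.

**Remark 5.1.** These are Chiang's rules with two safeguards.

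First, his initial loading contains $\|\hat w^{1/2}\hat D\|_{\rm cl}$, where we use an upper bound that coincides with it for $\bar n=1$. If the clusters are pairs with $X_{2g}=-X_{1g}$, his loading vanishes. For $p>G$ and generic covariates, every round then interpolates and $\tilde\omega_k$ is undefined.

Second, we add the floor $\kappa$. Nothing in the assumptions keeps the loadings for $\zeta^k$ away from zero, since $\varepsilon^k=0$ whenever $\beta_k^0=0$.

**Proposition 5.1.** *Under Assumptions 4.1–4.3, with probability at least $1-C/\log G$, all the estimators exist. Uniformly in $k$, the errors of $\tilde\beta,\tilde\beta^k,\check\beta^k$ and $\tilde\mu^k$ are $O((sL/G)^{1/2})$ in $\ell_2$ and $O(s(L/G)^{1/2})$ in $\ell_1$. If $p$ is bounded, as under Chiang's printed assumptions, this result and Theorem 4.1 hold without either safeguard.*

The proof is in Appendix C.

## 6. Conclusion

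The growth restrictions that make post-double-selection work for APEs also make its analysis elementary. Once finitely many averages are close to their means, the nuisance rates and the Bahadur representation are deterministic facts. Only the passage to bootstrap quantiles needs a limit theorem.

## Appendix A. The Basic Event

Put
$$x=\log(p\log G),\qquad r=(x/G)^{1/2},\qquad d=s(2L/x)^{1/2},\qquad \tau=d^{1/2}r .$$
Since $x\le2L$, we have $d\ge s$, $dr=s(2L/G)^{1/2}$ and $\tau^2\le2sL/G$. With $B=M(G\log G)^{1/(2q)}$, Assumption 4.3(3) gives
$$B^2dr\le\sqrt2\,\check\delta_G(\log G)^{1/q}L^{-1/2}=o(1).\tag{A.1}$$
For $u\in\mathbb R^p$, write
$$\|u\|_w^2=\mathbb E_G[w(X'u)^2],\qquad \|u\|_*=\|u\|_2+d^{-1/2}\|u\|_1 .$$

Let $\mathcal R$ consist of the arrays $1,X_k,S^k,Z^k,\varepsilon^k,m^k$ for $k\le p$. Assumption 4.3(1) gives $\bar{\mathrm E}[w(Z^k)^2]\ge c_1$, so $\omega_k\lesssim1$. Hence every $R\in\mathcal R$ satisfies $|R_{ig}|\lesssim H_g$ and $\bar{\mathrm E}R^4\lesssim1$.

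**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-C/\log G$ on which $\max_gH_g\le B$ and the following hold for all $R,R_1\in\mathcal R$, $j,k\le p$ and $u\in\mathbb R^p$.*

*(i) For $a\in\{\nu R,\ wRR_1,\ n_gR^2\}$, we have $|(\mathbb E_G-\bar{\mathrm E})a|\lesssim r$ and $\|a\|_{\rm cl}=v(a)+o(1)\lesssim1$.*

*(ii) $|\mathbb E_G[\nu X_j]|\le\sqrt2\,v(\nu X_j)r+o(r)$ and $|(\mathbb E_G-\bar{\mathrm E})[wRX_j]|\le2\sqrt2\,v(wRX_j)r+o(r)$.*

*(iii) $|G^{-1}\sum_g(\bar\phi_{gj}\bar\phi_{gk}-\mathrm E[\bar\phi_{gj}\bar\phi_{gk}])|\lesssim r$.*

*(iv) $c\|u\|_2^2-Cr\|u\|_1^2\le\|u\|_w^2\le C\|u\|_2^2+Cr\|u\|_1^2$.*

*(v) $\|RX'u\|_G\lesssim\|u\|_*$.*

*Proof.* By the choice of $B$,
$$\sum_g\mathrm E(H_g/B)^{2q}\le1/\log G.\tag{A.2}$$
Thus $\max_gH_g\le B$ with probability at least $1-1/\log G$.

Let $h_g$ be a function of cluster $g$ with $|h_g|\lesssim B^2\vee(H_g^4/B^2)$. Put $h_g^*=h_g1\{H_g\le B\}$ and $\varsigma^2=G^{-1}\sum_g\mathrm E(h_g^*)^2$. Then $|h_g^*|\lesssim B^2$, and (A.2) gives $\sum_g\mathrm E|h_g-h_g^*|\lesssim B^2$. Apply Bernstein's inequality (Lemma D.1) to $h_g^*$ with $y\in\{x,4x\}$. On $\{\max_gH_g\le B\}$, outside an event of probability $2e^{-y}$,
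$$\Big|\frac1G\sum_g(h_g-\mathrm Eh_g)\Big|\le\varsigma\sqrt{2y/G}+CB^2y/G=\varsigma\sqrt{2y/G}+o(r).$$

Use $y=x$ for the $p$ choices $h_g=\sum_i\nu_{ig}X_{ig,j}$. Use $y=4x$ for the $O(p^3)$ choices
$$\sum_ia_{ig},\qquad B^{-2}\Big(\sum_ia_{ig}\Big)^2,\qquad \bar\phi_{gj}\bar\phi_{gk},\qquad B^{-2}\sum_iR_{ig}^2X_{ig,j}X_{ig,k},$$
with $a$ as in (i). The total failure probability is $O(1/\log G)$. In every case the fourth moments give $\varsigma\lesssim1$, because $B^{-2}\sum_ia_{ig}$ and $B^{-2}R_{ig}^2$ are bounded when $H_g\le B$. Since $B^2r=o(1)$, we obtain (i)–(iii).

The eigenvalues of $\bar{\mathrm E}[wXX']$ lie in $[c_1,C]$, so (i) gives (iv). Finally, the last choice of $h_g$ and (A.1) give
$$\|RX'u\|_G^2\le\bar{\mathrm E}[R^2(X'u)^2]+CB^2r\|u\|_1^2\lesssim\|u\|_2^2+\|u\|_1^2/d.\qquad\blacksquare$$

From now on, (i)–(v) refer to this lemma. Appendix C proves Proposition 5.1 in the following form: on $\mathcal E$, for all $k$,
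$$\|\tilde\beta-\beta^0\|_*+\|\tilde\beta^k-\beta^0\|_*+\|\check\beta^k-\beta^0\|_*+\|\tilde\mu^k-\mu^k\|_*\lesssim\tau.\tag{A.3}$$

## Appendix B. Proof for Theorem 4.1

**Step 1: Bahadur representation.** Work on $\mathcal E$ and define
$$\Psi_k(b,\mu)=\mathbb E_G\big[b_k\Lambda'(X'b)+X'\mu\,\{Y-\Lambda(X'b)\}\big].$$
Then $\Psi_k(\beta^0,\mu^k)-\alpha_k=G^{-1}\sum_g\phi_{gk}$. Since $\tilde\mu^k$ is supported in $\tilde T_k$, the first-order conditions for $\check\beta^k$ give $\tilde\alpha_k=\Psi_k(\check\beta^k,\tilde\mu^k)$. The score-based estimator is $\hat\alpha_k=\Psi_k(\tilde\beta^k,\tilde\mu^k)$. By (A.3), it suffices to show that
$$\Psi_k(\beta^0+u,\mu^k+h)-\Psi_k(\beta^0,\mu^k)=O(\tau^2)\quad\text{whenever }\|u\|_*+\|h\|_*\lesssim\tau .$$
Such vectors have $\ell_1$ norm $O(dr)$, and $dr^2=\tau^2$.

By (i) and (v), removing $h$ changes the left side by at most
$$\|h\|_1\|\mathbb E_G[\nu X]\|_\infty+\|X'h\|_G\|X'u\|_G\lesssim\tau^2 .$$
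Now let $f(t)=\Psi_k(\beta^0+tu,\mu^k)$. By (4.1) and (i),
$$|f'(0)|=\big|u'\,\mathbb E_G[we_k+w(S^k-m^k)X]\big|\lesssim r\|u\|_1\lesssim\tau^2 .$$
Since $\Lambda''$, $\Lambda'''$ and $\beta^0_k+tu_k$ are bounded, (v) gives, for $t\in[0,1]$,
$$|f''(t)|\lesssim\big(|u_k|+\|X'u\|_G+\|m^kX'u\|_G\big)\|X'u\|_G\lesssim\tau^2 .$$
As $\sqrt G\tau^2\le2sL/\sqrt G$, part (1) follows.

**Step 2: Bootstrap covariance.** On $\mathcal E$, Step 1 and (i) give $|\tilde\alpha_k-\alpha_k|\lesssim r+\tau^2\lesssim r$. The summands of $\hat\phi_{gk}$ and $\bar\phi_{gk}$ therefore differ by at most a constant times
$$\tau+(1+|m^k|)\,|X'(\tilde\beta-\beta^0)|+|X'(\tilde\mu^k-\mu^k)| .$$
By (v), this array has $\|\cdot\|_G$ norm $O(\tau)$. The Cauchy–Schwarz inequality, (iii) and (4.2) yield
$$\frac1G\sum_g\hat\phi_{gj}\hat\phi_{gk}=\frac1G\sum_g\mathrm E[\phi_{gj}\phi_{gk}]+O(\tau).$$
The same argument gives $\tilde\sigma_k^2=\sigma_k^2+O(\tau)$.

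**Step 3: Gaussian approximations.** Under the hypotheses of part (2), $\sigma_k\asymp1$. Put
$$\varphi_g=(\phi_{gk}/\sigma_k)_k,\qquad \Gamma=\frac1G\sum_g\mathrm E[\varphi_g\varphi_g'],\qquad \Gamma_0=\frac1G\sum_g\operatorname{Var}\varphi_g .$$
The diagonal entries of both matrices lie in $[c,1]$. Let $F$ and $F_0$ be the distribution functions of $\|\mathcal N(0,\Gamma)\|_\infty$ and $\|\mathcal N(0,\Gamma_0)\|_\infty$.

Given the data, $W$ is the sup-norm of a centered Gaussian vector. On $\mathcal E$, its covariance is $\Gamma+O(\tau)$ entrywise by Step 2. Lemma D.2(b) and (4.3) give
$$\sup_t|\mathrm P(W\le t\mid\text{data})-F(t)|\le\eta:=C\tau^{1/2}L=o(1)\quad\text{on }\mathcal E.\tag{B.1}$$

Next, put $\varphi_g^*=\varphi_g1\{H_g\le B\}$ and $\Xi=G^{-1/2}\sum_g(\varphi_g^*-\mathrm E\varphi_g^*)$. Since $\|\varphi_g\|_\infty\lesssim H_g$, (A.2) gives
$$\sum_g\mathrm E\|\varphi_g-\varphi_g^*\|_\infty^\ell\lesssim B^\ell,\qquad \ell=1,2 .$$
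Hence $\operatorname{Var}\Xi=\Gamma_0+O(B/\sqrt G)$ entrywise. Also $\sum_g\mathrm E\varphi_g=0$, so Step 1 gives
$$\mathcal T=\|\Xi\|_\infty+O\big((sL+B)/\sqrt G\big)\quad\text{on }\mathcal E .$$
Using $\tilde\sigma_k$ in $\mathcal T$ adds $O(\tau\sqrt G\,r)$, which this error term absorbs. Lemma D.2(a)–(c) and (4.3) now give
$$\sup_t|\mathrm P(\mathcal T\le t)-F_0(t)|=o(1).\tag{B.2}$$

**Step 4: Quantiles.** By (B.1), $F^{-1}(a-\eta)\le c_W(a)\le F^{-1}(a+\eta)$ on $\mathcal E$. Here $F^{-1}$ is $-\infty$ on $(-\infty,0]$ and $+\infty$ on $[1,\infty)$. By (B.2),
$$F_0(F^{-1}(a-\eta))-o(1)\le\mathrm P(\mathcal T\le c_W(a))\le F_0(F^{-1}(a+\eta))+o(1).$$
The matrix $\Gamma-\Gamma_0=G^{-1}\sum_g(\mathrm E\varphi_g)(\mathrm E\varphi_g)'$ is positive semidefinite. Lemma D.2(d) gives $F_0\ge F$, which proves the lower bound on coverage. Under (4.4), Lemma D.2(b) gives $\sup_t|F_0(t)-F(t)|=o(1)$. Since $F$ is continuous, the coverage is then $a+o(1)$. Steps 3 and 4 apply unchanged to a subset of coordinates. $\blacksquare$

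## Appendix C. Proofs for Results in Section 5

This appendix is deterministic and takes place on $\mathcal E$.

### C.1. $\ell_1$-Penalized M-Estimation

Let $1\le K\le B$, $t=K^2d$ and $\varrho=(tr)^{1/2}$. By (A.1), $\varrho=o(1)$, and hence $tr=o(\varrho)$. Note that $t^{1/2}r=K\tau$.

**Lemma C.1.** *Let $Q$ be convex and twice continuously differentiable on a coordinate subspace of $\mathbb R^p$. Suppose that vectors $b^*,z$ in that subspace and an index set $T_0$ satisfy the following, for all $u$ in the subspace:*

*(a) $|T_0|\lesssim d$ and $\sum_{j\notin T_0}|b_j^*|\lesssim dr$;*

*(b) $\frac13\|u\|_w^2\le u'\nabla^2Q(b)u\le3\|u\|_w^2$ whenever $\|b-b^*\|_1\le\varrho$;*

*(c) $\|z\|_\infty\lesssim r$ and $|u'(\nabla Q(b^*)-z)|\lesssim\tau\|u\|_w$;*

*(d) $0\le\lambda_j\lesssim Kr$ for all $j$, and $\lambda_j-|z_j|\gtrsim r$ for $j\notin T_0$.*

*Then a lasso exists, and every lasso $\hat b$ has $O(t)$ nonzero entries. For every $T\supset\operatorname{supp}\hat b$ with $|T|\lesssim t$, the refit $\tilde b$ on $T$ exists and satisfies*
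$$\|\tilde b-b^*\|_2+\|\tilde b-b^*\|_w\lesssim K\tau,\qquad \|\tilde b-b^*\|_1\lesssim tr.\tag{C.1}$$
*In particular, $\|\tilde b-b^*\|_*\lesssim\tau$ when $K=1$.*

*Proof.* **Step 1: The lasso.** Suppose that $\|u\|_1\le\varrho$ and that the penalized objective is no larger at $b^*+u$ than at $b^*$. By (b) and (c),
$$\tfrac16\|u\|_w^2+\sum_j\big\{z_ju_j+\lambda_j(|b_j^*+u_j|-|b_j^*|)\big\}\le C\tau\|u\|_w .$$
By (d), the $j$th summand is at least $cr|u_j|-CKr|b_j^*|$ for $j\notin T_0$, and at least $cr|u_j|-CKr|u_j|$ for $j\in T_0$. Put $V=\|u\|_w^2+r\|u\|_1$. Since $\|u\|_1\le1$, (iv) gives $\|u\|_2^2\lesssim V$. Thus, by (a),
$$V\lesssim\tau\|u\|_w+Krd^{1/2}\|u\|_2+Kdr^2\lesssim K\tau V^{1/2}+K\tau^2 .$$
It follows that $V\lesssim K^2\tau^2=tr^2$, and so $\|u\|_1\lesssim tr=o(\varrho)$.

The sublevel set of the penalized objective through $b^*$ is closed and convex. We have shown that it misses the sphere $\|b-b^*\|_1=\varrho$, so it lies inside that sphere. Hence a lasso exists, and every lasso satisfies the bounds in (C.1).

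**Step 2: Its support.** By (b), (c) and Step 1, $|u'(\nabla Q(\hat b)-z)|\lesssim K\tau\|u\|_w$ for all $u$. If $u$ is supported in $T$, then (iv) gives $\|u\|_w^2\lesssim(1+r|T|)\|u\|_2^2$. Therefore, for every $T$,
$$\sum_{j\in T}(\partial_jQ(\hat b)-z_j)^2\lesssim tr^2(1+r|T|).\tag{C.2}$$
Take $T=\operatorname{supp}\hat b\setminus T_0$. On this set $|\partial_jQ(\hat b)|=\lambda_j$, so each summand is $\gtrsim r^2$ by (d). Hence $|T|\lesssim t+tr|T|$. Since $tr=o(1)$, we get $|T|\lesssim t$.

**Step 3: The refit.** Now let $T\supset\operatorname{supp}\hat b$ with $|T|\lesssim t$. For $u$ supported in $T$, (iv), (C.2) and $\|z\|_\infty\lesssim r$ give
$$\|u\|_w\asymp\|u\|_2,\qquad |u'\nabla Q(\hat b)|\lesssim K\tau\|u\|_2 .$$
If also $\|u\|_1\le\varrho/2$ and $Q(\hat b+u)\le Q(\hat b)$, then (b) yields $\|u\|_2^2\lesssim K\tau\|u\|_2$. Thus $\|u\|_2\lesssim K\tau$ and $\|u\|_1\lesssim tr=o(\varrho)$. The sublevel argument of Step 1 shows that the refit exists and that $u=\tilde b-\hat b$ obeys these bounds. The triangle inequality gives (C.1). $\blacksquare$

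### C.2. Proof for Proposition 5.1

We apply Lemma C.1 with $b^*\in\{\beta^0,\gamma^k,\zeta^k\}$. Assumption 4.2 gives (a).

Since $\Phi^{-1}(1-u)\sim\{2\log(1/u)\}^{1/2}$ as $u\to0$, and $p\le N\le p^2$, we have $1.5\,rl_j\le\lambda_j\lesssim rl_j$. In each application, (ii) will give $|z_j|\le\sqrt2\,l_j^0r+o(r)$ for an ideal loading $l_j^0\lesssim1$. Because $1.5>\sqrt2$, condition (d) then follows from
$$c\vee(l_j^0-o(1))\le l_j\lesssim K.\tag{C.3}$$
For $\beta^0$ and $\gamma^k$, Assumption 4.3(1) gives $l_j^0\gtrsim1$. For $\zeta^k$, the floor gives $l_j\ge\kappa$. So we need only check $l_j^0-o(1)\le l_j\lesssim K$ before the floor is applied.

**Step 1: Logit.** Take $K=1$, $z=\nabla Q(\beta^0)=-\mathbb E_G[\nu X]$ and $l_j^0=v(\nu X_j)$. Condition (c) follows from (i). Condition (b) holds because $|(\log\Lambda')'|\le1$ and $|X'(b-\beta^0)|\le B(dr)^{1/2}=o(1)$ on the ball.

The conditional variance of $Y\in[0,1]$ is at most $1/4$. By the Cauchy–Schwarz inequality, $(l_j^0)^2\le\frac14\bar{\mathrm E}[n_gX_j^2]$, so (i) gives (C.3) in round 0. If (C.3) holds in one round, then Lemma C.1, (i) and (v) show that the next loadings satisfy
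$$|l_j-l_j^0|\lesssim B\|X'(\tilde b-\beta^0)\|_G+o(1)\lesssim B\tau+o(1)=o(1).$$
The lemma therefore applies in every round. This proves (A.3) for $\tilde\beta$ and $\tilde\beta^k$. With $\Delta=\tilde\beta-\beta^0$, we also obtain
$$|\hat w-w|\lesssim w|X'\Delta|=o(w),\qquad \|\hat S^k-S^k\|_G\lesssim\tau.\tag{C.4}$$

**Step 2: The weighted lassos.** Let $(D,\hat D,b^*,R)$ be either $(X_k,X_k,\gamma^k,Z^k)$ or $(S^k,\hat S^k,\zeta^k,\varepsilon^k)$. For each free coordinate $j$, take $z_j=-\mathbb E_G[wRX_j]$ and $l_j^0=2v(wRX_j)$. By the normal equations, $z_j$ has mean zero. Condition (b) follows from (C.4).

Write $\hat w(\hat D-X'b^*)=wR+w\rho$. By (C.4) and (v),
$$\|\rho\|_G\lesssim\|RX'\Delta\|_G+\|\hat D-D\|_G\lesssim\tau .$$
Since $u'(\nabla Q(b^*)-z)=-\mathbb E_G[w\rho X'u]$, condition (c) follows.

In round 0, take $K=B$. The bound $l_j\lesssim B$ follows from (i) and (C.4). As $R$ is a projection residual, $\bar{\mathrm E}[wR^2]\le\bar{\mathrm E}[wD^2]$. Hence $\|w^{1/2}R\|_G\le\|w^{1/2}\hat D\|_G+O(r^{1/2}+\tau)$. Using (i), (C.4) and $B(r^{1/2}+\tau)=o(1)$, we get
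$$l_j^0\le2\bar n^{1/2}\max_{i,g}|w_{ig}^{1/2}X_{ig,j}|\,\|w^{1/2}R\|_G+o(1)\le(1+o(1))\,l_j+o(1).$$
This is (C.3).

Suppose that (C.3) holds in some round with $K\le B$. Since
$$\hat w(\hat D-X'\tilde b)-wR=w\rho-\hat wX'(\tilde b-b^*),$$
the next loadings satisfy, by (C.1) and (A.1),
$$|l_j-l_j^0|\lesssim B\big(\|\rho\|_G+\|\tilde b-b^*\|_w\big)+o(1)\lesssim B^2\tau+o(1)=o(1).$$
So (C.3) holds with $K=1$ in every later round. Hence $\hat\gamma^k$ and $\hat\zeta^k$ have $O(d)$ nonzero entries, and
$$\|\tilde\gamma^k-\gamma^k\|_*+\|\tilde\zeta^k-\zeta^k\|_*\lesssim\tau .$$

**Step 3: The remaining estimators.** We now have $|\tilde T_k|\lesssim d$. Lemma C.1 for the Logit loss gives (A.3) for $\check\beta^k$.

Since $\Lambda'$ and $(\Lambda')^{1/2}$ are Lipschitz, (i) and (v) give $\mathbb E_G\hat w=\bar{\mathrm E}w+O(\tau)$ and
$$\|\hat w^{1/2}(X_k-X'\tilde\gamma^k)-w^{1/2}Z^k\|_G\lesssim\|Z^kX'\Delta\|_G+\|X'(\tilde\gamma^k-\gamma^k)\|_G\lesssim\tau .$$
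Together with (i) and $\bar{\mathrm E}[w(Z^k)^2]\ge c_1$, this yields $\tilde\omega_k=\omega_k+O(\tau)$. Assumptions 4.1 and 4.2 give $\|e_k-\gamma^k\|_*\lesssim1$. Therefore $\|\tilde\mu^k-\mu^k\|_*\lesssim\tau$, which completes (A.3).

Finally, if $p$ is bounded, let $T_0$ contain all free coordinates. Then (d) asks only for upper bounds on the loadings. These hold without the safeguards, because Chiang's initial loadings are no larger than ours. $\blacksquare$

## Appendix D. Technical Lemmas

The following are the only results we quote.

**Lemma D.1 (Bernstein's inequality).** *If $h_1,\dots,h_G$ are independent and $|h_g|\le b$, then for $y>0$,*
$$\mathrm P\Big(\Big|\sum_g(h_g-\mathrm Eh_g)\Big|>\Big(2y\sum_g\mathrm Eh_g^2\Big)^{1/2}+by\Big)\le2e^{-y}.$$

See Boucheron, Lugosi and Massart (2013, Theorem 2.10).

**Lemma D.2 (Gaussian maxima).** *Let $\Gamma,\Gamma_1$ be covariance matrices of the same dimension, at most $p$, and let the diagonal entries of $\Gamma$ lie in $[c,C]$. Write $F_\Gamma(t)=\mathrm P(\|\mathcal N(0,\Gamma)\|_\infty\le t)$. Uniformly in $t$:*

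*(a) $F_\Gamma(t+h)-F_\Gamma(t)\lesssim hL^{1/2}$ for $h>0$.*

*(b) $|F_\Gamma(t)-F_{\Gamma_1}(t)|\lesssim L\max_{j,k}|(\Gamma-\Gamma_1)_{jk}|^{1/2}$.*

*(c) Let $h_g$ be independent centered vectors with $\|h_g\|_\infty\lesssim B$. If $\Xi=G^{-1/2}\sum_gh_g$ has covariance $\Gamma$, then $|\mathrm P(\|\Xi\|_\infty\le t)-F_\Gamma(t)|\lesssim(B^2L^5/G)^{1/4}$.*

*(d) If $\Gamma-\Gamma_1$ is positive semidefinite, then $F_{\Gamma_1}(t)\ge F_\Gamma(t)$.*

Part (a) is Nazarov's inequality. Parts (b) and (c) are due to Chernozhukov, Chetverikov, Kato and Koike (2022). All three are recorded in the arXiv version of their 2023 survey, as Propositions 3.1 and 3.2 and Theorem 3.1. Part (d) is due to Anderson (1955).
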